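# FAILURE SETS OF SMOOTHED LP MINIMIZATION FOR SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As $\sigma$ decreases, the penalty $|x|/(|x|+\sigma)^{1-p}$ with $p\in[0,1)$ leads from $\ell_1$ minimization to $\ell_p$ minimization. Chen and Gu proved that its global optimum converges to the sparse signal under the $\ell_p$ null space condition, and speculated that the recovery of a fixed signal improves steadily along the way. We show that it need not. When that condition holds and $\ell_1$ minimization also recovers the signal, the set of $\sigma$ at which exact recovery fails is a finite union of compact intervals. Every such union occurs for the signal $(1,1,0,\ldots,0)$ and some sensing matrix. For fixed $p$, the largest possible number of intervals in dimension $N$ is $2^{\Theta(N)}$, and for rational $p$ it is NP-hard to decide whether there is any. For bounded concave penalties with finite slope, including the case $p=0$, success and failure also alternate any prescribed number of times for nearly square Gaussian matrices and suitable signals with most entries nonzero.

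***Index Terms*—** Sparse recovery, $\ell_p$ minimization, smoothing parameter, global optimality, lower bound.

## 1. INTRODUCTION

Many problems in signal processing ask for a sparse vector $\mathbf x^*\in\mathbb R^N$ given measurements $\mathbf y=\mathbf A\mathbf x^*$, where $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. Two standard approaches minimize $\|\mathbf x\|_1$ or $\|\mathbf x\|_p^p$, $p\in[0,1)$, over the solutions of $\mathbf A\mathbf x=\mathbf y$. Since the latter penalty has infinite slope at the origin, it is often smoothed. Chen and Gu [1] study

$$\operatorname*{argmin}_{\mathbf x}\ J_{p,\sigma}(\mathbf x):=\sum_{i=1}^N\frac{|x_i|}{(|x_i|+\sigma)^{1-p}}\quad\text{subject to}\quad\mathbf A\mathbf x=\mathbf y. \tag{1}$$

This penalty tends to $\|\mathbf x\|_p^p$ as $\sigma\to0$, while $\sigma^{1-p}J_{p,\sigma}(\mathbf x)\to\|\mathbf x\|_1$ as $\sigma\to\infty$.

The limit $\sigma\to0$ is well understood. Under the $\ell_p$ null space condition, the global optimum of (1) converges to $\mathbf x^*$ [1], and related guarantees hold for other penalties [2–4]. Less is known about intermediate values. Remark 7 of [1] interprets the convergence as an improvement in recovery when $\sigma$ decreases. Section 3.1 of [2] speculates that, for a fixed pair $(\mathbf A,\mathbf x^*)$, performance improves gradually as the non-convexity grows, and leaves this open.

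The closest negative result is due to Wang, Xu, and Tang [5]. They show that $\ell_1$ minimization can succeed where $\ell_p$ minimization fails, and that it has the higher threshold for a fixed support and sign pattern when a Gaussian matrix is nearly square. Such failures are excluded by the $\ell_p$ null space condition, and they do not describe what happens between two successful endpoints. Exponentially complicated regularization paths are known for the support vector machine and the Lasso [6, 7]. Those results count the pieces of a solution path, whereas we count the returns of the optimum to the true signal.

This paper makes three contributions. First, assuming the $\ell_p$ null space condition and success of $\ell_1$ minimization, we determine exactly which sets of $\sigma$ can be failure sets. Second, we show that the number of their components can be exponential in $N$, with a matching upper bound on the order of the exponent. Third, for $p=0$ and other bounded concave penalties with finite slope, we obtain repeated alternation for nearly square Gaussian matrices.

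## 2. PRELIMINARY

Throughout, $p\in[0,1)$ is fixed. For $p=0$ we use $0^0=0$, so that $\|\mathbf z\|_p^p$ counts nonzero entries. Write $\mathbf e=(1,1,0,\ldots,0)$.

**Definition 1.** (From [1, 8]) The null space constant $\gamma(\ell_p,\mathbf A,K)$ is the smallest $\gamma$ such that $\|\mathbf z_S\|_p^p\le\gamma\|\mathbf z_{S^c}\|_p^p$ whenever $\mathbf A\mathbf z=\mathbf 0$ and $\#S\le K$.

**Proposition 1.** (From [8] and Theorem 3 of [1]) If $\mathbf x^*$ is $K$-sparse and $\gamma(\ell_p,\mathbf A,K)<1$, then $\mathbf x^*$ is the unique solution of $\ell_p$ minimization, and the global optima of (1) converge to $\mathbf x^*$ as $\sigma\to0$.

**Definition 2.** The failure set $E(\mathbf A,\mathbf x^*)$ consists of those $\sigma>0$ for which $\mathbf x^*$ is not the unique global optimum of (1).

If recovery improved monotonically, then success at one value of $\sigma$ would imply success at all smaller values. To count the exceptions we use the following forms of Descartes' rule of signs.

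**Proposition 2.** (Part V, Chapter 1 of [9]) A nonzero real exponential sum $\sum_{i=1}^r c_ie^{-t_iu}$ has at most $r-1$ real zeros. If $f\not\equiv0$ is continuous on $(0,\infty)$ and its Laplace transform converges at all positive arguments, then the transform has no more positive zeros than $f$ has sign changes.

## 3. MAIN CONTRIBUTION

We begin with a necessary and sufficient description of failure sets. A single point counts as a compact interval.

**Theorem 1.** Assume that $\mathbf x^*$ is $K$-sparse, that $\gamma(\ell_p,\mathbf A,K)<1$, and that $\mathbf x^*$ is the unique solution of $\ell_1$ minimization. Then $E(\mathbf A,\mathbf x^*)$ is a union of at most $N2^{N+1}$ compact intervals in $(0,\infty)$. It is empty if $K=1$.

*Proof.* See Section 4.1. □

**Theorem 2.** Let $\gamma_0\in(0,1)$, and let $E\subset(0,\infty)$ be any finite union of compact intervals. There is a matrix $\mathbf A$ such that

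1) $\gamma(\ell_p,\mathbf A,2)\le\gamma_0$, and $\mathbf x^*=\mathbf e$ is the unique solution of $\ell_1$ minimization;
2) $E(\mathbf A,\mathbf e)=E$;
3) for $\sigma$ in the interior of $E$, every global optimum of (1) vanishes on the support of $\mathbf e$.

*Proof.* See Section 4.2. □

**Remark 1.** The convergence in Proposition 1 therefore cannot be strengthened to monotone convergence, however small the null space constant is. The relative $\ell_2$ error can pass from $0$ to at least $1$ and back at prescribed values of $\sigma$. By Theorem 1, sparsity two is the least for which Theorem 2 can hold.

**Remark 2.** Local optimality does not detect these failures. Statement 1) gives $|z_1+z_2|<\sum_{i>2}|z_i|$ for all nonzero null vectors $\mathbf z$, and the penalty has smaller slope at $1$ than at $0$. Hence $\mathbf e$ is a strict local optimum of (1) for every $\sigma$.

The construction for Theorem 2 uses new coordinates for each interval. The next theorem is much more economical.

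**Theorem 3.** Let $\gamma_0\in(0,1)$, and let $I\subset(0,\infty)$ be a nonempty open interval. There is a constant $C_0=C_0(p,\gamma_0,I)$ with the following property. For every Boolean formula in conjunctive normal form with $n\ge1$ variables and $m$ clauses, there are a matrix $\mathbf A$ with $N\le C_0(n+m)$ columns and disjoint compact intervals $I_\beta\subset I$, $\beta\in\{0,1\}^n$, such that

1) $\gamma(\ell_p,\mathbf A,2)\le\gamma_0$, and $\mathbf x^*=\mathbf e$ is the unique solution of $\ell_1$ minimization;
2) $E(\mathbf A,\mathbf e)$ lies in the union of the $I_\beta$ over the satisfying assignments $\beta$;
3) for each satisfying $\beta$, there is a $\sigma\in I_\beta$ at which every global optimum of (1) vanishes on the support of $\mathbf e$.

If $p$ is rational, then for fixed $p,\gamma_0,I$ a rational such $\mathbf A$ can be computed from the formula in polynomial time.

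*Proof.* See Section 4.3. □

**Remark 3.** The formula with no clauses gives at least $2^n$ components with $N\le C_0n$. Any larger $N$ is reached by adding coordinates constrained to be zero. Thus the largest number of components under the hypotheses of Theorem 1 is $2^{\Theta(N)}$, already for $K=2$. In this construction the intervals, and the margins by which recovery fails, are exponentially small.

**Remark 4.** Let $\sigma^*=\inf E(\mathbf A,\mathbf e)$, the level below which recovery is always exact. With $I=(1,2)$, we have $\sigma^*<2$ for a satisfiable formula and $\sigma^*=\infty$ otherwise. For rational $p$, it is therefore NP-hard to decide whether recovery ever fails, or to approximate $\sigma^*$ within any finite factor. This holds although the signal is known and both $\ell_1$ and $\ell_p$ minimization recover it.

Alternation also occurs without any tuning of the matrix. Let $F\not\equiv0$ be bounded, concave, and non-decreasing on $[0,\infty)$, with $F(0)=0$ and finite slope at $0$. Consider

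$$\operatorname*{argmin}_{\mathbf x}\ \sum_{i=1}^NF(|x_i|/\sigma)\quad\text{subject to}\quad\mathbf A\mathbf x=\mathbf y. \tag{2}$$

The choice $F(t)=t/(1+t)$ gives (1) with $p=0$. Other examples are $1-e^{-t}$, $\arctan t$, and $\min(t,1)$.

**Theorem 4.** For every such $F$ and every $L\ge1$, there are $\delta\in(0,1)$, numbers $\sigma_0>\sigma_1>\cdots>\sigma_{2L}>0$, and a deterministic signal $\mathbf x^*\in\mathbb R^N$ for each $N$, with the following property. If $\mathbf A$ has i.i.d. standard Gaussian entries and $\delta N\le M<N$, then with probability tending to one as $N\to\infty$,

1) $\mathbf x^*$ is the unique solution of both $\ell_0$ and $\ell_1$ minimization;
2) $\mathbf x^*$ is the unique global optimum of (2) at $\sigma_i$ for even $i$, and is not a global optimum for odd $i$.

*Proof.* See Section 4.4. □

**Remark 5.** Theorem 4 uses the nearly square regime of [5], and most entries of its signals are nonzero. It makes no claim about the uniform null space condition or about strongly undersampled Gaussian systems.

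## 4. PROOF

### 4.1. Proof of Theorem 1

The function $t(t+\sigma)^{p-1}$ is strictly increasing and strictly concave on $[0,\infty)$. Call a feasible vector *basic* if the columns on its support are linearly independent. There are at most $2^N$ basic vectors. We first recall the usual reduction to them (see, e.g., [4, 10]).

If a feasible $\mathbf x$ is not basic, take a nonzero null vector $\mathbf z$ supported within its support. The function $\lambda\mapsto J_{p,\sigma}(\mathbf x+\lambda\mathbf z)$ is strictly concave on the maximal interval around $0$ on which no sign changes. If that interval is a half-line, the function increases toward its infinite end. In either case, some finite endpoint has smaller cost and smaller support. Repeating this step gives a basic vector of strictly smaller cost. Hence global optima exist, and

$$E(\mathbf A,\mathbf x^*)=\bigcup_{\text{basic }\mathbf v\ne\mathbf x^*}\{\sigma:D_{\mathbf v}(\sigma)\le0\},\qquad D_{\mathbf v}(\sigma)=J_{p,\sigma}(\mathbf v)-J_{p,\sigma}(\mathbf x^*).$$

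Since $\mathbf x^*$ is the unique $\ell_p$ and $\ell_1$ solution, each $D_{\mathbf v}$ is positive near $0$ and near $\infty$. Moreover, for some $r\le2N$ and distinct $t_i>0$,

$$D_{\mathbf v}(\sigma)=\sum_{i=1}^rc_i(\sigma+t_i)^{p-1}=\frac1{\Gamma(1-p)}\int_0^\infty e^{-\sigma u}u^{-p}\sum_{i=1}^rc_ie^{-t_iu}\,du.$$

By Proposition 2, $D_{\mathbf v}$ has fewer than $2N$ positive zeros. So $\{D_{\mathbf v}\le0\}$ consists of fewer than $2N$ compact intervals, and the bound follows.

If $K=1$, every feasible $\mathbf x\ne\mathbf x^*$ has $\|\mathbf x\|_1>\|\mathbf x^*\|_1$. Subadditivity gives $J_{p,\sigma}(\mathbf x)\ge\|\mathbf x\|_1(\|\mathbf x\|_1+\sigma)^{p-1}>J_{p,\sigma}(\mathbf x^*)$. □

### 4.2. Proof of Theorem 2

Put $\theta=1/(1+\sigma)$ and

$$\varphi_\theta(t)=t(1-\theta+\theta t)^{p-1},\qquad\Phi_{\mathbf v}(\theta)=\sum_i\varphi_\theta(|v_i|).$$

Then $\Phi_{\mathbf v}(\theta)=(1+\sigma)^{1-p}J_{p,\sigma}(\mathbf v)$ and $\Phi_{\mathbf e}\equiv2$. We also allow $\theta=0$, which gives the $\ell_1$ norm. Each $\varphi_\theta$ is increasing, concave, and subadditive.

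The reason for this change of variable is that **$\Phi_{\mathbf v}$ is convex in $\theta\in[0,1)$**. Indeed,

$$\partial_\theta^2\varphi_\theta(t)=(1-p)(2-p)\,t(t-1)^2(1-\theta+\theta t)^{p-3},$$

which is positive for $t\notin\{0,1\}$.

**Lemma 1.** Let $\mathcal V\subset\mathbb R^{N-2}$ be an affine subspace, and let the null space of $\mathbf A$ be spanned by the vectors $(-1,-1,\mathbf v)$, $\mathbf v\in\mathcal V$. For $\theta\in[0,1)$, the vector $\mathbf e$ uniquely minimizes $\Phi_{\mathbf x}(\theta)$ subject to $\mathbf A\mathbf x=\mathbf A\mathbf e$ if and only if $\Phi_{\mathbf v}(\theta)>2$ for all $\mathbf v\in\mathcal V$. If $\Phi_{\mathbf v}(\theta)<2$ for some $\mathbf v\in\mathcal V$, every minimizer has $x_1=x_2=0$.

*Proof.* Each $(0,0,\mathbf v)$ is feasible. Every feasible $\mathbf x\ne\mathbf e$ has the form $(1-\tau,1-\tau,\mathbf w)$. If $\tau\le0$, then $\Phi_{\mathbf x}>2$. If $\tau>0$, then $\mathbf w=\tau\mathbf v$ with $\mathbf v\in\mathcal V$. In that case $\Phi_{\mathbf x}\ge2(1-\tau)+\tau\Phi_{\mathbf v}$ for $\tau\le1$ by concavity, and $\Phi_{\mathbf x}>\Phi_{\mathbf v}$ for $\tau>1$. Both claims follow. □

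**Lemma 2.** Let $0<\theta_1\le\theta_2<1$. There is $C>1$ such that, for every integer $R\ge3$, some vector $\mathbf v=(b,d,c,\ldots,c)$ with $R$ copies of $c$ satisfies

$$1<b\le C,\qquad0\le d\le b,\qquad 1/(CR)\le c<1,$$

and $\{\theta\in[0,1):\Phi_{\mathbf v}(\theta)\le2\}=[\theta_1,\theta_2]$, with $\Phi_{\mathbf v}<2$ on $(\theta_1,\theta_2)$.

*Proof.* Let $P=\varphi_{\theta_2}$ and $\widetilde P=\rho P$, where

$$\rho(t)=\Big(\frac{1-\theta_2+\theta_2t}{1-\theta_1+\theta_1t}\Big)^{1-p}\ \text{ if }\theta_1<\theta_2,\qquad\rho(t)=\frac t{1-\theta_2+\theta_2t}\ \text{ if }\theta_1=\theta_2.$$

In both cases $\rho$ is nonnegative and strictly increasing, with $\rho(1)=1$. In the first case $\widetilde P=\varphi_{\theta_1}$. In the second, $\widetilde P-P$ is a nonzero constant multiple of $\partial_\theta\varphi_\theta$ at $\theta_2$. By strict convexity of $\Phi_{\mathbf v}$, it suffices to achieve

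$$\sum_iP(v_i)=\sum_i\widetilde P(v_i)=2. \tag{3}$$

First we find $b_0>1>d_0\ge0$ with $P(b_0)+P(d_0)=2<\widetilde P(b_0)+\widetilde P(d_0)$. If $p>0$, then $P$ is unbounded, and we take $d_0=0$ and $P(b_0)=2$. If $p=0$, then $\widetilde P$ is a strictly convex function of $P$. It equals $P/(k-(k-1)P)$ with $k=(1-\theta_1)/(1-\theta_2)>1$ in the first case, and $P^2$ in the second. So we take $P(b_0)$ and $P(d_0)$ close to $1$ and symmetric about it.

For $\lambda\in[0,1]$, set $b=\lambda b_0$ and $d=\lambda d_0$, and define $c\in[0,1)$ by $RP(c)=2-P(b)-P(d)$. The sum $\sum_i\widetilde P(v_i)$ is continuous in $\lambda$. It exceeds $2$ at $\lambda=1$ and equals $2\rho(c)<2$ at $\lambda=0$. Hence some $\lambda$ gives (3).

Fix $\lambda_0<1$, independently of $R$, with $\widetilde P(\lambda_0b_0)+\widetilde P(\lambda_0d_0)>2$. Then $\lambda<\lambda_0$, so $RP(c)$ is bounded below by a positive constant. As $P(c)\le(1-\theta_2)^{p-1}c$, so is $Rc$. Finally, $b>1$, since otherwise $\sum_i\widetilde P(v_i)<\sum_iP(v_i)$. □

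To prove the theorem, write the image of $E$ in the variable $\theta$ as a disjoint union of compact intervals. Apply Lemma 2 to each, with common $C$ and $R$. Place the resulting vectors $\mathbf v^j$ on disjoint blocks of coordinates, let $\mathcal V$ be their affine hull, and take $\mathbf A$ as in Lemma 1. If $\sum_j\lambda_j=1$, then

$$\Phi_{\sum_j\lambda_j\mathbf v^j}\ge\sum_j\min(|\lambda_j|,1)\,\Phi_{\mathbf v^j}\ge\min_j\Phi_{\mathbf v^j}.$$

Lemma 1 now gives statements 2) and 3). At $\theta=0$ it gives $\ell_1$ recovery.

For the null space constant, note that $\gamma(\ell_p,\mathbf A,2)\le\gamma_0$ whenever all null vectors satisfy

$$\max_i|z_i|^p\le(\gamma_0/4)\|\mathbf z\|_p^p. \tag{4}$$

Here $\mathbf z=\sum_j\lambda_j(-1,-1,\mathbf v^j)$ with arbitrary $\lambda_j$. We have $|z_i|^p\le C\sum_j|\lambda_j|^p$, while the repeated entries give $\|\mathbf z\|_p^p\ge C^{-1}R^{1-p}\sum_j|\lambda_j|^p$. So (4) holds for large $R$.

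If $E$ is empty, take $\mathcal V$ to consist of one sufficiently long all-ones vector. □

### 4.3. Proof of Theorem 3

We start from a competitor that ties with $\mathbf e$ at exactly one $\theta$, and perturb it into one competitor for each satisfying assignment. The next lemma encodes the assignments. Its idea, packing bits into one number and testing integrality with a linearized square, comes from the hardness proofs of Pardalos and Vavasis [11] and Matsui [12]. The product inequalities are those of McCormick [13].

We may assume that no clause repeats a variable. Put $s_\beta=\sum_{i=1}^n4^{-i}\beta_i$ and $B=2n(4n+m)$. For real $s$, let $\bar s$ be the nearest point of $[0,1]$.

**Lemma 3.** Let $0<\varepsilon\le16^{-n-1}$. There are affine maps $s:\mathbb R^{2n}\to\mathbb R$ and $\mathbf g:\mathbb R^{2n}\to\mathbb R^{4n+m+1}$ for which $Q=\|\mathbf g\|_1-B$ has the following properties.

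1) For each satisfying $\beta$, some point has $s=s_\beta$ and $Q=s_\beta^2-\varepsilon$.
2) At every point $Q\ge\bar s^2-\varepsilon$. If $Q<\bar s^2+\varepsilon$, then $|\bar s-s_\beta|\le16^{n+1}\varepsilon$ for some satisfying $\beta$.

*Proof.* For $(\mathbf u,\mathbf w)\in\mathbb R^n\times\mathbb R^n$, set

$$s=\sum_i4^{-i}u_i,\qquad r_i=\sum_{j>i}4^{i-j}u_j,\qquad q=\sum_i16^{-i}(u_i+2w_i).$$

Note that $s^2=\sum_i16^{-i}(u_i^2+2u_ir_i)$. Let $f_1,\ldots,f_{4n+m}$ be the affine functions

$$u_i,\qquad1-u_i,\qquad w_i,\qquad w_i-r_i+(1-u_i)/3,$$

together with, for each clause, the sum of its literals minus one. A literal is read as $u_i$ or $1-u_i$. The entries of $\mathbf g$ are the functions $\frac32f_j$ and one last entry $B+q-\varepsilon-\frac32\sum_jf_j$. With $\nu=\sum_j\max(-f_j,0)$, we have

$$Q\ge q-\varepsilon+3\nu,$$

with equality when the last entry is nonnegative.

For satisfying $\beta$, take $\mathbf u=\beta$ and $w_i=\beta_ir_i$. Then $0\le f_j\le n$, $q=s_\beta^2$, and the last entry is nonnegative. This proves 1).

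At a general point, let $\hat s$ and $\hat r_i$ be the values of $s$ and $r_i$ at $\bar{\mathbf u}=(\bar u_i)$. Since $\|\mathbf u-\bar{\mathbf u}\|_1\le\nu$, we have

$$w_i\ge-\nu,\qquad w_i\ge\hat r_i-(1-\bar u_i)/3-2\nu.$$

Averaging with weights $1-\bar u_i$ and $\bar u_i$ gives $w_i\ge\bar u_i\hat r_i-\bar u_i(1-\bar u_i)/3-2\nu$. Therefore

$$u_i+2w_i\ge\bar u_i^2+2\bar u_i\hat r_i+\bar u_i(1-\bar u_i)/3-5\nu.$$

Also $|\bar s-\hat s|\le\nu/4$, so $\hat s^2\ge\bar s^2-\nu/2$. Summing with weights $16^{-i}$ yields

$$Q\ge\bar s^2-\varepsilon+\frac{16^{-n}}3\sum_i\bar u_i(1-\bar u_i)+2\nu.$$

This proves the first part of 2). If $Q<\bar s^2+\varepsilon$, then $\nu<\varepsilon$ and $\sum_i\bar u_i(1-\bar u_i)<6\cdot16^n\varepsilon$. A nearest Boolean vector $\beta$ then satisfies $\|\mathbf u-\beta\|_1<13\cdot16^n\varepsilon$, which gives the bound on $|\bar s-s_\beta|$. Each clause function at $\beta$ is an integer greater than $-14\cdot16^n\varepsilon>-1$. Hence $\beta$ is satisfying. □

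**Construction.** Choose a rational $\theta_0$ with $1/\theta_0-1\in I$. Apply Lemma 2 with $\theta_1=\theta_2=\theta_0$, taking $R$ so large that $12C^2R^{p-1}\le\gamma_0$. The resulting $\mathbf v=(b,d,c,\ldots,c)$ satisfies

$$\Phi_{\mathbf v}(\theta_0)=2,\qquad\Phi_{\mathbf v}'(\theta_0)=0,\qquad h:=\Phi_{\mathbf v}''(\theta_0)/2>0.$$

Below, primes on $\varphi$ denote derivatives in $t$, and implied constants do not depend on the formula. Set

$$\alpha_0=\varphi_{\theta_0}'(0),\qquad\alpha_1=\varphi_{\theta_0}'(b),\qquad W=\alpha_0/\alpha_1,\qquad\Lambda=\lceil W\rceil+2,$$

$$\chi=\partial_\theta\big(\varphi_\theta'(0)-W\varphi_\theta'(b)\big)\big|_{\theta=\theta_0},\qquad\mu(s)=-\frac{\chi(\Lambda+s)}{2h}.$$

The ratio $\varphi_\theta'(b)/\varphi_\theta'(0)$ equals $(1+pr)(1+r)^{p-2}$ with $r=b\theta/(1-\theta)$. Its derivative in $r$ is $-(1-p)(2+pr)(1+r)^{p-3}<0$, so $\chi>0$. Define $\kappa,\kappa_1,\kappa_0$ by the polynomial identity

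$$-\kappa s^2+\kappa_1s+\kappa_0=\frac{\varphi_{\theta_0}''(b)}2W^2(\Lambda+s)^2+\frac{\varphi_{\theta_0}''(0)}{2R}\big(\Lambda^2(1-s)^2+(\Lambda+1)^2s^2\big)-h\mu(s)^2.$$

Concavity of $\varphi_{\theta_0}$ gives $\kappa>0$.

Take $\varepsilon=\varepsilon_064^{-n}$ and $\eta=\eta_0\varepsilon/B$, where $\varepsilon_0$ and $\eta_0$ are sufficiently small positive rational constants. Let $[\,\cdot\,]$ replace each entry $t$ by $R$ entries equal to $t/R$. For a real $s$ and a vector or scalar $\mathbf g$, define

$$\begin{aligned}\mathbf X(s,\mathbf g)=\Big(&b-\eta W(\Lambda+s)-\eta^2\frac{\kappa_0+\kappa_1s+\kappa B}{\alpha_1},\ \ d,\ c,\ldots,c,\\&[\eta\Lambda(1-s)],\ \ [\eta(\Lambda+1)s],\ \ [\eta^2\kappa\mathbf g/\alpha_0]\Big).\end{aligned}$$

Let $\mathcal V$ be the affine space obtained by substituting the maps of Lemma 3, and take $\mathbf A$ as in Lemma 1. Then $N=4+R(4n+m+4)$.

**Reduction to two scalars.** For $s\in[0,1]$ and $s^2-\varepsilon\le Q\le2$, put

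$$\Psi(\theta;s,Q)=\Phi_{\mathbf X(s,B+Q)}(\theta)-2.$$

At every point of $\mathcal V$ and for every $\theta\in[0,1)$,

$$\Phi_{\mathbf X(s,\mathbf g)}(\theta)-2\ge\Psi\big(\theta;\bar s,\min(Q,2)\big). \tag{5}$$

Indeed, by subadditivity and monotonicity, replacing $\mathbf g$ by $B+\min(Q,2)$ does not increase the cost. If $s\ne\bar s$, replacing $s$ by $\bar s$ changes the first entry by at most $\eta\Lambda|s-\bar s|$, and so adds at most $\varphi_\theta(\eta\Lambda|s-\bar s|)$ to its cost. Of the two blocks containing $1-s$ and $s$, one vanishes, which saves at least this much, and the other shrinks.

**Expansion.** Let $Y=\max_{[0,1]}|\mu(s)|+\sqrt{2\kappa/h}$, and write $\theta=\theta_0+\eta\xi$. For $|\xi|\le Y$, expand $\Psi$ by Taylor's theorem. The terms of order $\eta$ cancel, because $\Phi_{\mathbf v}'(\theta_0)=0$ and $\alpha_1W=\alpha_0$. The coefficient of $\eta^2$ is

$$h\xi^2+\chi(\Lambda+s)\xi+\big(h\mu(s)^2-\kappa s^2+\kappa_1s+\kappa_0\big)-(\kappa_0+\kappa_1s+\kappa B)+\kappa(B+Q).$$

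Since $B\eta\le1$, the remainder is $O(B\eta^3)$. Thus, uniformly in $s$, $Q$, and $|\xi|\le Y$,

$$\eta^{-2}\Psi=h(\xi-\mu(s))^2+\kappa(Q-s^2)+O(B\eta). \tag{6}$$

For small $\eta_0$, the error is at most $\kappa\varepsilon/4$ in absolute value. At $\xi=\pm Y$, the function $\Psi$ is then positive and larger than at $\xi=\mu(s)$. By convexity in $\theta$, it is positive at every $\theta\in[0,1)$ with $|\xi|\ge Y$. This includes $\theta=0$, so $\ell_1$ recovery follows from (5) and Lemma 1.

**Location of failures.** Suppose recovery fails at $\theta$. By Lemma 1, (5), and (6), we have $|\xi|<Y$, and some point of $\mathcal V$ satisfies

$$h(\xi-\mu(\bar s))^2+\kappa\big(\min(Q,2)-\bar s^2\big)\le\kappa\varepsilon/4.$$

This forces $Q<\bar s^2+\varepsilon$. Lemma 3 gives a satisfying $\beta$ with

$$|\xi-\mu(s_\beta)|=O(\sqrt\varepsilon+16^n\varepsilon)=O(\sqrt{\varepsilon_0}\,4^{-n}).$$

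The numbers $\mu(s_\beta)$ are at least $\chi4^{-n}/(2h)$ apart. Let $I_\beta$ be the interval of $\sigma$ on which $|\xi-\mu(s_\beta)|\le\chi4^{-n}/(8h)$. These intervals are disjoint and lie in $I$ for small $\eta_0$. Statement 2) holds for small $\varepsilon_0$.

Conversely, for satisfying $\beta$ take the point in Lemma 3.1) and $\xi=\mu(s_\beta)$. The last block has $\ell_1$ norm $O(B\eta^2)$, so the two sides of (5) differ by $O(B^2\eta^4)$. By (6), the left side is $\eta^2(-\kappa\varepsilon+O(B\eta))<0$. Lemma 1 gives statement 3).

**Null space constant.** A null vector $\mathbf z$ is a linear combination of vectors $(-1,-1,\mathbf X(s,\mathbf g))$. Let $\tau$ be the sum of the coefficients, and let $s'$ be the corresponding combination of the values $s$. Apart from the first four, every entry of $\mathbf z$ is repeated $R$ times, so its $p$-th power is at most $\|\mathbf z\|_p^p/R$ in magnitude. The first four entries have magnitude at most $2C|\tau|+\eta(\Lambda+1)|s'|$. The repeated entries give

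$$|\tau|^p\le CR^{p-1}\|\mathbf z\|_p^p,\qquad|\eta(\Lambda+1)s'|^p\le R^{p-1}\|\mathbf z\|_p^p.$$

Hence $\max_i|z_i|^p\le3C^2R^{p-1}\|\mathbf z\|_p^p$, and (4) holds.

**Rational data.** For rational $p$, the conditions on $\mathbf v$ are semialgebraic over $\mathbb Q$, after $C$ is enlarged to an integer. We may therefore choose $\mathbf v$ algebraic. Then

$$b,\ d,\ c,\ W,\ \kappa_0/\alpha_1,\ \kappa_1/\alpha_1,\ \kappa/\alpha_1,\ \kappa/\alpha_0$$

are fixed algebraic numbers. In the definition of $\mathbf X$, round each upward to a rational within $\eta^3$. This changes $\Psi$ by $O(\eta^3)$ for $|\xi|\le Y$, and preserves convexity in $\theta$, inequality (5), and the null space estimates. Since $\log(1/\eta)$ is polynomially bounded, the rounding and the computation of $\mathbf A$ from its null space take polynomial time. □

### 4.4. Proof of Theorem 4

Let $\alpha=F'(0+)$ and $F_\infty=\sup F$, so that $F$ is $\alpha$-Lipschitz. For a standard Gaussian $Z$, $a\ge0$, and $\tau>0$, define

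$$\Delta(a,\tau)=\mathbb EF(|a+\tau Z|)-F(a).$$

**Scalar estimates.** Concavity and monotonicity give

$$\Delta(0,\tau)\ge\min(\tau,1)\,\mathbb EF(|Z|),\qquad|\Delta(a,\tau)|\le F_\infty\tau/a\quad(a>0). \tag{7}$$

The second bound uses $|F(|a+t|)-F(a)|\le F_\infty|t|/a$. We also claim that, uniformly in $\tau$,

$$\Delta(a,\tau)\ge-o(1)\min(\tau,1)\qquad\text{as }a\to\infty\text{ or }a\to0. \tag{8}$$

As $a\to\infty$, the range $\tau\le\sqrt a$ is covered by (7). For $\tau\ge\sqrt a$, we have $\mathbb P(|a+\tau Z|<a^{1/4})\le a^{-1/4}$. Hence $\Delta\ge(1-a^{-1/4})F(a^{1/4})-F_\infty$, and this bound tends to zero.

As $a\to0$, the range $\tau\ge\sqrt a$ follows from $\Delta\ge-F(a)\ge-\alpha a$. For $\tau\le\sqrt a$, use the convex function $\psi(t)=\alpha t-F(t)$, whose right derivative is bounded and tends to $0$ at the origin. Since $\mathbb E|a+\tau Z|\ge a$, dominated convergence gives

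$$\Delta(a,\tau)\ge-\tau\,\mathbb E\big[|Z|\,\psi'(a+\sqrt a|Z|)\big]=-o(1)\tau.$$

Finally, $\Delta(a^\circ,\tau^\circ)<0$ for some $a^\circ,\tau^\circ>0$. Otherwise Gaussian smoothing would never decrease $t\mapsto F(|t|)$. Every Gaussian smoothing of this function would have the same property, and hence a nonnegative second derivative. Being bounded and convex on $\mathbb R$, each smoothing would be constant. Then $F$ would be constant, a contradiction.

**The signal.** Choose $D>2$ with $2F_\infty/D<|\Delta(a^\circ,\tau^\circ)|$, and probabilities $\pi_j\propto D^{-j}$ for $j=1,\ldots,L+1$. For a large constant $G$, set

$$\sigma_i=G^{-i},\qquad a_j=a^\circ\sigma_{2j-1}\ \ (j\le L),\qquad a_{L+1}=0,$$

$$H(\sigma,\tau)=\sum_{j=1}^{L+1}\pi_j\Delta(a_j/\sigma,\tau).$$

Since $\sum_{l>j}\pi_l\le2\pi_j/D$, (7) gives, for large $G$,

$$H(\sigma_{2j-1},\tau^\circ)\le\pi_j\Big(\Delta(a^\circ,\tau^\circ)+\frac{2F_\infty}D\Big)+\frac{F_\infty\tau^\circ}{a^\circ G^2}<0. \tag{9}$$

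For even $i$, each nonzero $a_j/\sigma_i$ is at least $a^\circ G$ or at most $a^\circ/G$. By (7) and (8), for large $G$ there is $c_1>0$ with

$$H(\sigma_i,\tau)\ge c_1\min(\tau,1)\quad\text{for all even }i\text{ and all }\tau>0. \tag{10}$$

Let $\mathbf x^*$ have $\lfloor\pi_jN\rfloor$ entries equal to $a_j$ for each $j\le L$, and zeros elsewhere. This divides the coordinates into $L+1$ groups.

**The random null space.** The null space of $\mathbf A$ has the same law as the range of an $N\times(N-M)$ standard Gaussian matrix $\mathbf U$. Fix $\zeta>0$. If $\delta$ is close enough to $1$, then with probability tending to one,

$$\Big|\frac1{\#S}\sum_{l\in S}f((\mathbf U\mathbf u)_l)-\mathbb Ef(Z)\Big|\le\zeta \tag{11}$$

for every group $S$, every unit vector $\mathbf u$, and every $1$-Lipschitz $f$.

This follows from the standard concentration and net estimates in [14]. For fixed $\mathbf u$, the supremum over $f$ is the Wasserstein distance between a Gaussian sample and its law. Its mean tends to zero, and it is a $(\#S)^{-1/2}$-Lipschitz function of the sample. It therefore exceeds $\zeta/2$ with probability at most $e^{-c_2N}$ for large $N$, where $c_2>0$ does not depend on $\delta$. With probability tending to one, $\|\mathbf U\|_2\le3\sqrt N$, and the distance is then $O(1)$-Lipschitz in $\mathbf u$. A net of fixed mesh has $e^{O(N-M)}$ points, so a union bound gives (11).

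**Success and failure.** For given $\sigma$, every feasible $\mathbf x\ne\mathbf x^*$ equals $\mathbf x^*+\sigma\tau\mathbf U\mathbf u$ for some $\tau>0$ and unit $\mathbf u$. By (11) and $|\Delta|\le\alpha\tau$, for large $N$,

$$\Big|\frac1N\sum_l\big(F(|x_l|/\sigma)-F(x_l^*/\sigma)\big)-H(\sigma,\tau)\Big|\le2\alpha\tau\zeta. \tag{12}$$

Choose $T\ge1$ so that, for all $i$,

$$\sum_j\pi_j\,\mathbb EF\big((T|Z|-a_j/\sigma_i)_+\big)>(1-\pi_{L+1}/2)F_\infty.$$

Then choose $\zeta$ small, and finally $\delta$.

For odd $i$, (9) and (12) give a feasible vector that costs less than $\mathbf x^*$. For even $i$, (10) and (12) show that every competitor with $\tau\le T$ costs more. For $\tau\ge T$, use $|a+\tau z|\ge(T|z|-a)_+$ and (11). The cost divided by $N$ then exceeds $(1-\pi_{L+1})F_\infty$, which is an upper bound for that of $\mathbf x^*$. This proves 2).

Applying (11) to $z\mapsto|a_j+\tau z|$, with $\sigma=1$, gives

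$$\|\mathbf x\|_1-\|\mathbf x^*\|_1\ge N\tau\big(\pi_{L+1}\mathbb E|Z|-\zeta\big)>0.$$

Lastly, take $\delta>1-\pi_{L+1}$, so that $K=\|\mathbf x^*\|_0<M$. Almost surely the support columns are independent, and $\mathbf y$ lies in the span of no other $K$ columns. Hence $\mathbf x^*$ is the unique $\ell_0$ solution. □

## 5. NUMERICAL EXAMPLE

One failure interval can be checked by hand. Let $p=0$, and let $\mathbf A\in\mathbb R^{5\times6}$ have null space spanned by $(-11,-11,22,1,1,1)$, so that $\gamma(\ell_0,\mathbf A,2)=1/2$. By Lemma 1, it suffices to compare $\mathbf e$ with $\mathbf x=(0,0,2,\frac1{11},\frac1{11},\frac1{11})$. This vector has more nonzero entries and a larger $\ell_1$ norm than $\mathbf e$, but

$$J_{0,\sigma}(\mathbf x)-J_{0,\sigma}(\mathbf e)=\frac{(3\sigma-1)(\sigma-4)}{(1+11\sigma)(1+\sigma)(2+\sigma)}.$$

Recovery succeeds for $\sigma>4$, fails on $[1/3,4]$, and succeeds again for $\sigma<1/3$.

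## 6. CONCLUSION

Under the $\ell_p$ null space condition and success of $\ell_1$ minimization, the failure sets of smoothed $\ell_p$ minimization are exactly the finite unions of compact intervals. They can have exponentially many components for a signal with two nonzero entries. For bounded concave penalties with finite slope, repeated alternation also occurs with nearly square Gaussian matrices. We do not determine whether recovery is asymptotically monotone in $\sigma$ for strongly undersampled Gaussian matrices.
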